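# A short proof of Delyon's first order exponential inequalities, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive Delyon's first order exponential inequalities for weakly dependent sums from one lemma on exponentially tilted means. His Bennett bound is recovered as stated. His Hoeffding bound is obtained with the dependence term $8q$ reduced to $q$, which is the optimal constant. His Theorem 1, which involves quadratic variations, is false as printed, and we give a counterexample with two variables. We prove it with one additional term. The printed bound follows for martingale differences and whenever $\|X_k\|_\infty\le 2\|X_{k-1}\|_\infty$ for all $k\ge2$.

**Key words:** Exponential inequality, weak dependence, random fields, exponential tilting.

**AMS Subject Classification:** Primary 60E15; Secondary 60G60.

## 1 Introduction

Throughout, $X_1,\dots,X_n$ are centered real random variables, $S_k=X_1+\dots+X_k$ and $S=S_n$. Delyon [4] extended the Hoeffding and Bernstein inequalities to dependent variables, at the cost of a term $q$ built from conditional means. These extensions come from three bounds on exponential moments, Theorems 1, 2 and 3 of [4]. Our aim is to obtain all three by one short argument. The second order results of [4] are not considered.

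**Setting.** Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial. For each $k$ we are given an arrangement $X_1^k,\dots,X_{k-1}^k$ of the variables $X_1,\dots,X_{k-1}$, and $\sigma$-fields $\mathcal F_i^k\supset\sigma(X_1^k,\dots,X_i^k)$ for $i<k$. The *time series* case is $X_i^k=X_i$, $\mathcal F_i^k=\mathcal F_i$. For a random field, one would list the sites farthest from site $k$ first. We write $\|\cdot\|$ for the $L^\infty$ norm, agree that $0\cdot\infty=0$ and $e^{-\infty}=0$, and put

$$q=\sum_{k=1}^n q_k,\qquad q_k=\sum_{i<k}\|X_i^k\|\,\|E[X_k|\mathcal F_i^k]\|,$$

$$m=\max_k\operatorname{ess\,sup}X_k,\qquad \varphi(x)=\frac{e^x-1-x}{x^2},\qquad\varphi(0)=\frac12.$$

**A correction.** Theorem 1 of [4] bounds three exponential moments of a time series by $e^{4q}$. This statement cannot be proved in full generality: Section 3 shows that it fails, whatever constant replaces 4. The argument in [4] produces a remainder $\|X_k\|\,\|E[X_k|\mathcal F_{k-1}]\|$ and absorbs it into $q_k$, whose corresponding term carries the factor $\|X_{k-1}\|$ instead of $\|X_k\|$. What that argument supports is the bound $e^{3q+q'}$, where

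$$q'=\sum_{k=1}^n\|X_k\|\,\|E[X_k|\mathcal F_{k-1}]\|.$$

We prove the smaller bound $e^{2q+r}$, with an explicit $r\le q'$.

**Method.** For a variable $U$ with values in $[-\infty,\infty)$, bounded above and such that $E[e^U]>0$, define the tilted expectation

$$E_U[Y]=\frac{E[Ye^U]}{E[e^U]}.$$

If $T_k=D_1+\dots+D_k$ and $T_0=0$ are such variables, then

$$E[e^{T_n}]=\prod_{k=1}^n E_{T_{k-1}}[e^{D_k}].\tag{1}$$

Each factor can be treated as in the martingale case, except that $X_k$ is not centered under the tilted measure. So we need only bound its tilted mean, and a covariance computation does this.

The proofs in [4] work with unnormalized expectations. This leads to recursions on maxima of Laplace transforms, taken over all $2^n$ subsums in the Hoeffding case. They also use a hyperbolic tangent identity, a modified chord bound, and two auxiliary estimates (Equations (53) and (55) there). After normalization each factor in (1) is bounded by itself, and none of these devices is needed.

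**Earlier work.** Exponential bounds in terms of conditional expectations go back to Rio [8] for sequences and Dedecker [3] for fields. From [4] we keep two ideas: the pairs of functions $(\theta,\psi)$ used below, and adding the variables one at a time while conditioning $X_k$ on those already present. Differentiating along tilted measures is classical; see Maurer [7] for independent variables and Das, Hopkins, Ray and Tung [2] for a different kind of dependence. Delyon returned to the subject in the preprint [5], which we have not been able to consult.

Section 2 contains the inequalities and their proofs. Section 3 gives the counterexample and discusses the constants. The Appendix checks the elementary inequalities that we use.

## 2 First order inequalities

### 2.1 General bounds

Theorems 1 to 4 are numbered like their counterparts in [4]. We write $x_\pm=\max(\pm x,0)$.

**Theorem 1.** *In the time series case, set*

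$$[X]=\sum_k X_k^2,\qquad \langle X\rangle=\sum_k E[X_k^2|\mathcal F_{k-1}],$$

$$[X_+]=\sum_k (X_k)_+^2,\qquad \langle X_-\rangle=\sum_k E[(X_k)_-^2|\mathcal F_{k-1}],$$

$$r=\sum_k r_k,\qquad r_k=\min(1,\|X_k\|^2)\,\|E[X_k|\mathcal F_{k-1}]\|.$$

*Then, assuming $m<\infty$ in (2) only,*

$$E\big[\exp\big(S-\varphi(m)\langle X\rangle\big)\big]\le e^{2q+r},\tag{2}$$

$$E\big[\exp\big(S-\tfrac12[X_+]-\tfrac12\langle X_-\rangle\big)\big]\le e^{2q+r},\tag{3}$$

$$E\big[\exp\big(S-\tfrac16[X]-\tfrac13\langle X\rangle\big)\big]\le e^{2q+r}.\tag{4}$$

**Remark.** Since $\min(1,c^2)\le c$ for $c\ge0$, we have $r\le q'$. For martingale differences, bounded or not, $q=q'=0$. If $\|X_k\|\le2\|X_{k-1}\|$ for all $k\ge2$, for instance if the $X_k$ have the same law, then keeping only the terms $i=k-1$ of $q$ gives $q'\le2q$. In both cases we recover the bound $e^{4q}$ of [4].

Dependence is handled entirely by the following lemma.

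**Lemma.** *Let $X$ be centered. Let $D_1,\dots,D_\ell$ take values in $[-\infty,\infty)$ and be bounded above, with $E[e^{D_1+\dots+D_\ell}]>0$. If $\mathcal G_i\supset\sigma(D_1,\dots,D_i)$ for each $i$, then*

$$E_{D_1+\dots+D_\ell}[X]\le\sum_{i=1}^\ell\min(\|D_i\|,2)\,\|E[X|\mathcal G_i]\|.\tag{5}$$

*Proof.* Fix $i$ and write $U=D_1+\dots+D_{i-1}$, $D=D_i$ and $Y=E[X|\mathcal G_i]$. As $U$ and $D$ are $\mathcal G_i$-measurable,

$$E_{U+D}[X]-E_U[X]=E_{U+D}[Y]-E_U[Y].$$

This difference is at most $2\|Y\|$, and it vanishes if $D=0$. If $Y$ and $D$ are bounded, it equals

$$\int_0^1\frac{d}{dt}E_{U+tD}[Y]\,dt=\int_0^1\operatorname{Cov}_{U+tD}(Y,D)\,dt\le\|Y\|\,\|D\|$$

by the Cauchy–Schwarz inequality. In every case it is therefore at most $\min(\|D\|,2)\|Y\|$. Sum over $i$ and use $E[X]=0$. □

*Proof of Theorem 1.* For (2), (3) and (4) respectively, take as $(\theta(x),\psi(x))$ the pair

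$$\big(0,\ x^2\varphi(x)\big),\qquad \big(\tfrac12x_+^2,\ \tfrac12x_-^2\big),\qquad\big(\tfrac16x^2,\ \tfrac13x^2\big).\tag{6}$$

These functions are nonnegative. By Proposition 5 of the Appendix, $\varphi$ is increasing and

$$e^{x-\theta(x)}\le1+x+\psi(x)\quad(x\in\mathbb R),\qquad \theta(x)+\psi(y)\le c^2\quad(|x|,|y|\le c\le1).\tag{7}$$

Put

$$\mu_k=E[X_k|\mathcal F_{k-1}],\qquad\xi_k=E[\psi(X_k)|\mathcal F_{k-1}],\qquad D_k=X_k-\theta(X_k)-\xi_k,$$

and $T_k=D_1+\dots+D_k$. The left sides of (3) and (4) equal $E[e^{T_n}]$. That of (2) is at most $E[e^{T_n}]$, because $\varphi(X_k)\le\varphi(m)$. The $D_k$ are bounded above, by $m$ for the first pair and by $3/2$ for the others. We may assume $E[e^{T_n}]>0$, so that (1) applies.

If $c=\|X_k\|\le1$, then (7) gives $\|D_k\|\le c+c^2\le2c$ and $\xi_k\le c^2$. Hence, whatever the size of $\|X_k\|$,

$$\min(\|D_k\|,2)\le2\|X_k\|,\qquad 0\le1-e^{-\xi_k}\le\min(1,\|X_k\|^2).\tag{8}$$

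By (7), the inequality $1+\xi\le e^\xi$, and the second part of (8),

$$E[e^{D_k}|\mathcal F_{k-1}]\le e^{-\xi_k}(1+\xi_k+\mu_k)\le1+\mu_ke^{-\xi_k}\le1+\mu_k+r_k.$$

(Where $\xi_k=\infty$, the first two expressions are zero.) Since $T_{k-1}$ is $\mathcal F_{k-1}$-measurable, this gives

$$E_{T_{k-1}}[e^{D_k}]\le1+E_{T_{k-1}}[X_k]+r_k\le1+2q_k+r_k\le e^{2q_k+r_k},$$

where the middle step is the Lemma with $\mathcal G_i=\mathcal F_i$, combined with the first part of (8). Multiplying over $k$ as in (1) completes the proof. □

We now allow general arrangements. Suppose that $m<\infty$. The sum $S_{k-1}=X_1^k+\dots+X_{k-1}^k$ does not depend on the order of its terms, so the Lemma with $D_i=X_i^k$ and $\mathcal G_i=\mathcal F_i^k$ gives

$$E_{S_{k-1}}[X_k]\le q_k.\tag{9}$$

**Theorem 2.** *In the general setting, suppose that $a_k\le X_k\le a_k+b_k$ almost surely, for constants $a_k,b_k$. Then*

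$$E\Big[\exp\Big(S-\frac18\sum_k b_k^2\Big)\Big]\le e^{q}.\tag{10}$$

*If $E[X_k|\mathcal F_{k-1}]=0$ for all $k$, the left side is at most 1, even when $a_k$ and $b_k$ are $\mathcal F_{k-1}$-measurable random variables.*

*Proof.* Hoeffding's lemma [6] states that, under any probability measure, a variable $Y$ confined to an interval of length $b$ satisfies $E[e^Y]\le\exp(E[Y]+b^2/8)$. Applying it under the tilted measure and using (9), we get

$$E_{S_{k-1}}[e^{X_k}]\le\exp(q_k+b_k^2/8),$$

and (1) gives (10). For martingale differences, the same lemma applied to the conditional law gives $E[e^{X_k-b_k^2/8}|\mathcal F_{k-1}]\le1$, and we condition successively. □

**Theorem 3.** *In the general setting, suppose that $m<\infty$ and let $v=\sum_k v_k$, where $v_k=\|E[X_k^2|\mathcal F_{k-1}]\|$. Then*

$$E[e^S]\le\exp\big(\varphi(m)v+q\big).\tag{11}$$

*Proof.* We have $e^{X_k}\le1+X_k+\varphi(m)X_k^2$. Also $E_{S_{k-1}}[X_k^2]\le v_k$, because $S_{k-1}$ is $\mathcal F_{k-1}$-measurable. By (9),

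$$E_{S_{k-1}}[e^{X_k}]\le1+q_k+\varphi(m)v_k,$$

and (1) gives (11). □

### 2.2 Deviation bounds

The tail estimates follow by the usual Chernoff argument.

**Theorem 4.** *Let $A,y>0$. In the time series case, with $w=y+4q+2q'$ and with $m<\infty$ in (12),*

$$P(S\ge A,\ \langle X\rangle\le y)\le\exp\Big(-\frac{A^2}{2w+2Am/3}\Big),\tag{12}$$

$$P(S\ge A,\ [X_+]+\langle X_-\rangle\le y)\le\exp\Big(-\frac{A^2}{2w}\Big),\tag{13}$$

$$P(S\ge A,\ [X]+2\langle X\rangle\le3y)\le\exp\Big(-\frac{A^2}{2w}\Big).\tag{14}$$

*Under the assumptions of Theorems 2 and 3 respectively,*

$$P\Big(S\ge A,\ \sum_k b_k^2\le4y\Big)\le\exp\Big(-\frac{A^2}{2y+4q}\Big),\tag{15}$$

$$P(S\ge A)\le\exp\Big(-\frac{A^2}{2(v+2q)+2Am/3}\Big).\tag{16}$$

*For martingale differences, (15) holds with $q=0$ and $\mathcal F_{k-1}$-measurable $a_k,b_k$.*

**Remark.** In [4], $w$ is replaced by $y+8q$, and the denominator in (15) is $2y+32q$.

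*Proof.* Use $w=y+2q$ for (15) and $w=v+2q$ for (16). We may assume $0<w<\infty$. Apply Theorems 1 to 3 to the variables $tX_k$, $t>0$. Then $q$ becomes $t^2q$, and $r$ becomes at most $t^2q'$.

By Markov's inequality, the probabilities in (13), (14) and (15) are at most $\exp(-tA+wt^2/2)$. Take $t=A/w$.

Since $\varphi(tm)\ge1/2$, those in (12) and (16) are at most $\exp(-tA+wt^2\varphi(tm))$. For $0\le u<3$,

$$\varphi(u)=\sum_{j\ge0}\frac{u^j}{(j+2)!}\le\frac1{2(1-u/3)}.$$

With $t=A/(w+Am/3)$, the exponent is therefore at most $-tA/2$. □

## 3 Evaluation of the constants

### 3.1 The additional term cannot be omitted

Let $P(Z=1)=4/5$ and $P(Z=-4)=1/5$, so that $E[Z]=0$ and $E[Z^2]=4$. Take $n=2$ and

$$X_1=\varepsilon Z,\qquad X_2=Z,\qquad 0<\varepsilon\le1.$$

Then $\mathcal F_1=\sigma(Z)$, $m=1$, $q=16\varepsilon$ and $\langle X\rangle=4\varepsilon^2+Z^2$.

Let $\varepsilon\to0$. On the event $\{Z=1\}$, the quantities $S$, $[X]$, $[X_+]$ and $\langle X\rangle$ tend to 1, and $\langle X_-\rangle$ tends to 0. On this event the exponents in (2), (3) and (4) thus tend to $3-e$, $1/2$ and $1/2$. Each of the three expectations consequently has a limit of at least

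$$\tfrac45\,e^{3-e}>\tfrac45\,(4-e)>1,$$

while $e^{Cq}\to1$ for every constant $C$. Inequalities (9), (10) and (11) of [4] therefore fail for small $\varepsilon$.

So do the tail bounds (18), (19) and (20) of [4]. For $A=1$, $y=7/6$ and small $\varepsilon$, each of the events in (12)–(14) contains $\{Z=1\}$, which has probability $4/5$. With $y+8q$ in place of $w$, the right sides tend to limits no larger than $e^{-1/3}<3/4$.

The term $r$ has the right order for small variables. If $X_2=tZ$ with $0<t\le1/4$, then $r=64t^3$. As $\varepsilon\to0$, the left sides of (3) and (4) tend to

$$E[e^{tZ-t^2Z^2/2}]=1-\tfrac13t^3E[Z^3]+O(t^4)=1+4t^3+O(t^4).$$

### 3.2 Optimality in the Hoeffding bound

Let $X_1=\dots=X_n=t\eta$, where $n\ge2$ and $\eta$ is a symmetric random sign. With $b_k=2t$,

$$\log E[e^S]-\frac18\sum_k b_k^2=\log\cosh(nt)-\frac{nt^2}2\sim\frac{n(n-1)t^2}2=q\qquad(t\downarrow0).$$

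Hence $e^q$ cannot be replaced in (10) by $e^{cq}$ with $c<1$.

## A Technical inequalities

The first inequality in (7) is contained in Proposition 12 of [4], up to a simpler choice of the second pair. For the third pair we follow Bercu and Touati [1, Lemma A.1].

**Proposition 5.** *The function $\varphi$ is positive and increasing, and the three pairs (6) satisfy (7).*

*Proof.* The first claim follows from $\varphi(x)=\int_0^1(1-s)e^{sx}\,ds$. As $\varphi(1)=e-2<1$, the second inequality in (7) is then immediate for all three pairs.

The first inequality in (7) is an equality for the first pair. For the second pair, use $\varphi(x)\le1/2$ when $x\le0$, and $x-x^2/2\le\log(1+x)$ when $x\ge0$. For the third pair, $1+x+x^2/3$ is positive, and

$$\frac{d}{dx}\Big(\log\big(1+x+\tfrac13x^2\big)-x+\tfrac16x^2\Big)=\frac{x^3}{9+9x+3x^2}$$

has the sign of $x$. The function being differentiated therefore attains its minimum, zero, at the origin. □
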